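\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,stmaryrd}
\usepackage{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\LinesNumbered

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{A short justification of sequential Monte Carlo\\ with integrator snippets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the task of approximating distributions $\mu_0,\ldots,\mu_P$ with particles moved by a numerical integrator. The integrator snippet algorithm of Andrieu, Camara Escudero and Zhang weights every state that the integrator visits and resamples among all of them. Their central result identifies this procedure with a standard Sequential Monte Carlo (SMC) sampler for mixtures $\bar\mu_n$ of pushforwards of $\mu_n$, and shows that its estimator is a Rao-Blackwellization of that sampler's estimator.

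We give a short proof in the same setting: invertible mappings and targets fixed in advance, multinomial resampling, and $\mu_{n-1}\gg\bar\mu_n$. We write down one distribution, which depends on the law of the initial state, and evaluate it at the previous target and at the empirical distribution of the particles. The backward kernel, originally obtained from an existence argument, comes out in closed form. Unbiasedness of the normalising constant estimator and consistency for integrable functions follow without appeal to SMC theory.
\end{abstract}

\section{Overview and motivation: SMC samplers and snippets}\label{sec:overview}

Let $\{\mu_n,n\in\iv{0,P}\}$ be probability distributions on $(\mathsf Z,\mathscr Z)$, of which the first is easy to sample and the last is the one of interest. We write $\iv{a,b}=\{a,\ldots,b\}$, $\iv{b}=\iv{1,b}$ and $\mu(f)=\int f\,\dd\mu$; all functions are measurable. An SMC sampler \cite{DDJ} moves each particle from $z$ to $z'\sim M_{n+1}(z,\cdot)$ and then resamples. The weight $w_{n+1}$ used for resampling is required to satisfy
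\begin{equation}\label{eq:smc}
w_{n+1}(z,z')\,\mu_n(\dd z)M_{n+1}(z,\dd z')=\mu_{n+1}(\dd z')L_n(z',\dd z)
\end{equation}
for some Markov kernel $L_n$, called the backward kernel.

The algorithm of \cite{ACZ} looks different. From each of $N$ particles it computes a \emph{snippet} $z,\psi(z),\ldots,\psi^T(z)$, where $\psi$ is for instance a leapfrog step, and it draws the next $N$ particles from the resulting $N(T+1)$ states. There is no accept/reject step, and $\psi$ need not preserve any of the targets. The main theoretical result of \cite{ACZ} is that this is nevertheless a sampler of the form \eqref{eq:smc}, for other targets. The result consists of their Proposition~4, which gives the equivalence of two algorithms, and their Proposition~3 and Lemma~13, which identify the targets and weights of the second one. Theorem~\ref{thm:main} below contains all three.

In \cite{ACZ} these statements are reached by separate calculations. Our proof rests on one remark: \emph{the rule for choosing a state within a snippet does not depend on the distribution of the initial state of the snippet}. When that distribution is the previous target, the remark yields the targets, the backward kernel and the weights. When it is the empirical distribution of the particles, the remark yields the equivalence. The second case is the two-stage sampling observation of Dau and Chopin \cite{DC}, and the first is related to Neal's windows of states \cite{Neal94}.

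Subsection~\ref{sec:algs} describes the algorithms and Subsection~\ref{sec:just} contains the theorem and its entire proof. Consequences and extensions follow in Subsections~\ref{sec:cons}--\ref{sec:ext}, and earlier arguments are compared with ours in Subsection~\ref{sec:links}. Appendix~\ref{app:versions} checks that the choice of versions of densities is immaterial. For completeness, Appendix~\ref{app:bounds} proves the two auxiliary error bounds of \cite[Theorems~24 and~26]{ACZ} by the known argument, with one exponent corrected.

\section{Two algorithms, one distribution}

Let $N,T,P\geq1$, and let $\mu_n=\pi_n\otimes\varpi_n$ on a product $\mathsf Z=\mathsf X\times\mathsf V$ of arbitrary measurable spaces, with points $z=(x,v)$. For $(n,k)\in\iv{0,P}\times\iv{0,T}$ let $\psi_{n,k}\colon\mathsf Z\to\mathsf Z$ be a measurable bijection with measurable inverse, where $\psi_{0,k}=\mathrm{Id}$. Denote by $\mu_{n,k}$ the law of $\psi_{n,k}^{-1}(Y)$ for $Y\sim\mu_n$, and set
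\[
\bar\mu_n:=\frac1{T+1}\sum_{k=0}^T\mu_{n,k}\,.
\]
As in \cite{ACZ} we assume throughout that
\begin{equation}\label{eq:dom}
\mu_{n-1}\gg\bar\mu_n\quad\text{for }n\in\iv{P}\,,
\end{equation}
which says that the weights exist. Fix versions of the densities with values in $[0,\infty)$ and define
\begin{equation}\label{eq:weights}
\bar w_{n,k}:=\frac1{T+1}\frac{\dd\mu_{n,k}}{\dd\mu_{n-1}}\,,\qquad
\bar w_n:=\sum_{k=0}^T\bar w_{n,k}\,,\qquad
\bar\mu_n(k\mid z):=\frac{\bar w_{n,k}(z)}{\bar w_n(z)}\,,
\end{equation}
the last being $1/(T+1)$ where $\bar w_n(z)=0$. For $n=0$ take $\mu_{-1}:=\mu_0$ and $\bar w_{0,k}:=1/(T+1)$. The identity $\bar w_{n,k}(z)=\bar w_n(z)\bar\mu_n(k\mid z)$ then holds at every $z$. In particular $\bar w_n=\dd\bar\mu_n/\dd\mu_{n-1}$ and $\bar\mu_n(k\mid\cdot)=(T+1)^{-1}\dd\mu_{n,k}/\dd\bar\mu_n$, which are the definitions used in \cite{ACZ}.

\begin{example}[Leapfrog snippets]\label{ex:leapfrog}
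Suppose that the $\mu_n$ have positive Lebesgue densities $\mu_n(z)$ on $\mathbb R^{2d}$ and that $\psi_{n,k}=\psi_n^k$ for a leapfrog step $\psi_n$, $n\in\iv{P}$. This mapping preserves volume, so \eqref{eq:dom} holds and $(T+1)\,\bar w_{n,k}(z)=\mu_n\circ\psi_n^k(z)/\mu_{n-1}(z)$.
\end{example}

\subsection{The unfolded and folded algorithms}\label{sec:algs}

Let $R_{n+1}\big((x,v),\cdot\big):=\delta_x\otimes\varpi_n$ be the kernel that redraws the velocity, and let
\[
\bar M_{n+1}(z,\cdot):=\sum_{k=0}^T\bar\mu_n(k\mid z)\,R_{n+1}\big(\psi_{n,k}(z),\cdot\big)\,.
\]
Alg.~\ref{alg:U} and Alg.~\ref{alg:F} are Algorithms~2 and~3 of \cite{ACZ}. We have appended a final mutation to the latter, so that both end with the particles $z_P^{(j)}$.

\begin{algorithm}[ht]
Draw $z_0^{(j)}\sim\mu_0$, independently for $j\in\iv{N}$.

\For{$n=1,\ldots,P$ and, independently, $j\in\iv{N}$}{
Draw $(b_j,a_j)=(i,k)$ with probability proportional to $\bar w_{n,k}(z_{n-1}^{(i)})$.

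Draw $z_n^{(j)}\sim R_{n+1}\big(\psi_{n,a_j}(z_{n-1}^{(b_j)}),\cdot\big)$.
}
\caption{Unfolded algorithm}\label{alg:U}
\end{algorithm}

\begin{algorithm}[ht]
Draw $\check z_0^{(j)}\sim\bar\mu_0$ and $z_0^{(j)}\sim\bar M_1(\check z_0^{(j)},\cdot)$, independently for $j\in\iv{N}$.

\For{$n=1,\ldots,P$ and, independently, $j\in\iv{N}$}{
Draw $b_j=i$ with probability proportional to $\bar w_n(z_{n-1}^{(i)})$ and set $\check z_n^{(j)}=z_{n-1}^{(b_j)}$.

Draw $z_n^{(j)}\sim\bar M_{n+1}(\check z_n^{(j)},\cdot)$.
}
\caption{Folded algorithm}\label{alg:F}
\end{algorithm}

Write $\nu_n:=N^{-1}\sum_{j}\delta_{z_n^{(j)}}$ and $S_nf:=\sum_{k}\bar w_{n,k}\cdot f\circ\psi_{n,k}$. For $n\in\iv{P}$ the unfolded and folded estimators of $\mu_n(f)$ are
\[
\hat\mu_n(f):=\frac{\nu_{n-1}(S_nf)}{\nu_{n-1}(\bar w_n)}\,,\qquad
\check\mu_n(f):=\frac1N\sum_{j=1}^N\sum_{k=0}^T\bar\mu_n(k\mid\check z_n^{(j)})\,f\circ\psi_{n,k}(\check z_n^{(j)})\,.
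\]
If $\nu_{n-1}(\bar w_n)=0$, either algorithm stops and we set $\nu_m=\hat\mu_m=\check\mu_m=0$ for $m\geq n$. This cannot happen in Example~\ref{ex:leapfrog}.

\subsection{Justification}\label{sec:just}

The backward kernel redraws the velocity and then undoes a uniformly chosen mapping:
\begin{equation}\label{eq:L}
\bar L_n\big((x,v'),A\big):=\frac1{T+1}\sum_{k=0}^T\int\mathbf 1\{\psi_{n,k}^{-1}(x,v)\in A\}\,\varpi_n(\dd v)\,.
\end{equation}

\begin{thm}\label{thm:main}
In the setting above, and in particular under \eqref{eq:dom}, the following hold.
\begin{enumerate}
\item Let $n\in\iv{0,P}$, $\check Z\sim\bar\mu_n$ and $K\sim\bar\mu_n(\cdot\mid\check Z)$. Then $\check Z\sim\mu_{n,k}$ given $K=k$, and $\psi_{n,K}(\check Z)\sim\mu_n$. Hence, for $f$ non-negative or $\mu_n$-integrable,
\begin{equation}\label{eq:unfold}
\mu_n(f)=\int\sum_{k=0}^T\bar\mu_n(k\mid z)\,f\circ\psi_{n,k}(z)\,\bar\mu_n(\dd z)=\mu_{n-1}(S_nf)\,.
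\end{equation}
\item Alg.~\ref{alg:F} is an SMC sampler with targets $\bar\mu_n$. More precisely, for $n\in\iv{0,P-1}$ we have $\bar\mu_n\bar M_{n+1}=\mu_n$ and
\begin{align}
\bar\mu_n(\dd z)\bar M_{n+1}(z,\dd z')&=\mu_n(\dd z')\bar L_n(z',\dd z)\,,\label{eq:reversal}\\
\bar w_{n+1}(z')\,\bar\mu_n(\dd z)\bar M_{n+1}(z,\dd z')&=\bar\mu_{n+1}(\dd z')\bar L_n(z',\dd z)\,.\label{eq:smcbar}
\end{align}
\item The Markov chain $\{z_n^{(1:N)},n\in\iv{0,P}\}$ has the same initial distribution and the same transitions in both algorithms, and therefore the same joint distribution.
\item In Alg.~\ref{alg:F}, for $n\in\iv{P}$ and every $f\colon\mathsf Z\to\mathbb R$,
\[
\E\big(\check\mu_n(f)\mid z_{n-1}^{(1:N)}\big)=\hat\mu_n(f)\,.
\]
\end{enumerate}
\end{thm}

The last conditional expectation is a finite sum over resampling indices, so it needs no integrability condition.

\begin{proof}
Fix $n$. For a probability distribution $\nu$ on $\mathsf Z$ with $0<\nu(\bar w_n)<\infty$, let $(\check Z,K,V')$ have distribution
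\begin{equation}\label{eq:Q}
\Q_\nu(\dd z,k,\dd v'):=\frac{\nu(\dd z)\,\bar w_{n,k}(z)}{\nu(\bar w_n)}\,\varpi_n(\dd v')
=\frac{\nu(\dd z)\,\bar w_n(z)}{\nu(\bar w_n)}\,\bar\mu_n(k\mid z)\,\varpi_n(\dd v')\,,
\end{equation}
and put $Y=(X,V):=\psi_{n,K}(\check Z)$ and $Z':=(X,V')$. The second form shows that, whatever $\nu$,
\begin{equation}\label{eq:cond}
\text{given }\check Z,\qquad K\sim\bar\mu_n(\cdot\mid\check Z)\quad\text{and}\quad Z'\sim\bar M_{n+1}(\check Z,\cdot)\,.
\end{equation}

\emph{Take $\nu=\mu_{n-1}$.} The first form is $(T+1)^{-1}\mu_{n,k}(\dd z)\varpi_n(\dd v')$. Thus $\check Z\sim\bar\mu_n$, and given $K=k$ we have $\check Z\sim\mu_{n,k}$, that is $Y\sim\mu_n$. With \eqref{eq:cond} this is statement~1, each member of \eqref{eq:unfold} being the mean of $f(Y)$. It also shows that
\[
K,\ X,\ V,\ V'\quad\text{are independent, with laws}\quad\mathcal U(\iv{0,T}),\ \pi_n,\ \varpi_n,\ \varpi_n\,.
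\]
So $Z'=(X,V')$ has law $\mu_n$, and given $Z'$ the point $\check Z=\psi_{n,K}^{-1}(X,V)$ has law $\bar L_n(Z',\cdot)$. Both sides of \eqref{eq:reversal} are therefore the law of $(\check Z,Z')$. Multiplying by $\bar w_{n+1}(z')=(\dd\bar\mu_{n+1}/\dd\mu_n)(z')$ gives \eqref{eq:smcbar}, and statement~2 is proved.

\emph{Take $\nu=\nu_{n-1}$}, where $n\geq1$ and we condition on the past. If $\nu(\bar w_n)=0$, both algorithms have stopped and both estimators vanish. Otherwise Alg.~\ref{alg:U} samples the first form of \eqref{eq:Q} and returns $N$ independent copies of $Z'$. By the second form and \eqref{eq:cond}, Alg.~\ref{alg:F} returns $N$ independent copies of $(\check Z,Z')$. The transitions thus agree, and so do the initial distributions because $\bar\mu_0\bar M_1=\mu_0$. This is statement~3. Finally $\hat\mu_n(f)=\E_{\Q_\nu}\big(f(Y)\big)$, while by \eqref{eq:cond} $\check\mu_n(f)$ is an average of $N$ copies of $\E_{\Q_\nu}\big(f(Y)\mid\check Z\big)$. Statement~4 is the tower property.
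\end{proof}

\subsection{Normalising constants and consistency}\label{sec:cons}

From this point \cite{ACZ} relies on the general theory of SMC samplers. The usual inductions are short enough to give in full. Set $W_0:=1$ and $W_n:=\prod_{m=1}^n\nu_{m-1}(\bar w_m)$.

\begin{cor}\label{cor:cons}
In the setting of Theorem~\ref{thm:main}, for either algorithm, $n\in\iv{P}$ and $\mu_n$-integrable $f$,
\begin{enumerate}
\item $\E\big(W_n\hat\mu_n(f)\big)=\E\big(W_n\nu_n(f)\big)=\mu_n(f)$, and in particular $\E(W_n)=1$;
\item as $N\to\infty$ with everything else fixed, $W_n\to1$ in $L^1$ and $\hat\mu_n(f)\to\mu_n(f)$ in probability.
\end{enumerate}
\end{cor}

\begin{proof}
Given the past, $W_n$ is known and, unless $W_n=0$, the $z_n^{(j)}$ are independent with law $\hat\mu_nR_{n+1}$. For non-negative or bounded $f$ we therefore have
\begin{equation}\label{eq:step}
W_n\hat\mu_n(f)=W_{n-1}\nu_{n-1}(S_nf)\,,\qquad
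\E\big(W_n\nu_n(f)\mid\text{past}\big)=W_{n-1}\nu_{n-1}(S_nR_{n+1}f)\,,
\end{equation}
where the first identity also holds for every real-valued $f$. Now $\mu_{n-1}S_n=\mu_n$ by \eqref{eq:unfold}, $\mu_nR_{n+1}=\mu_n$, and $\E\big(\nu_0(f)\big)=\mu_0(f)$. The first claim follows by induction for $f\geq0$, and then by linearity.

Let $e_n(f):=\E|W_n\nu_n(f)-\mu_n(f)|$. We show by induction that $e_n(f)\to0$ for all $\mu_n$-integrable $f$; for $n=0$ this is the law of large numbers in $L^1$. For bounded $g$ the conditional standard deviation of $W_n\nu_n(g)$ is at most $W_n\|g\|_\infty/\sqrt N$. By the first claim and \eqref{eq:step},
\[
e_n(f)\leq2\mu_n(|f-g|)+e_n(g)\leq2\mu_n(|f-g|)+\frac{\|g\|_\infty}{\sqrt N}+e_{n-1}(S_nR_{n+1}g)\,.
\]
The last term tends to zero because $|S_nR_{n+1}g|\leq\|g\|_\infty\bar w_n$ is $\mu_{n-1}$-integrable. The first term is arbitrarily small for a suitable truncation $g$ of $f$, which completes the induction. By \eqref{eq:step}, $W_n\hat\mu_n(f)\to\mu_n(f)$ in $L^1$. Taking $f=1$ gives $W_n\to1$, and the second claim follows by division.
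\end{proof}

Suppose that only $c_n\mu_n$ can be evaluated, for unknown constants $c_n>0$. The weights at step $n$ are then multiplied by $c_n/c_{n-1}$, which changes neither algorithm. The product of the average weights becomes $W_Pc_P/c_0$, an unbiased estimator of $c_P/c_0$.

\subsection{Direct extensions}\label{sec:ext}

\paragraph{Other refreshment kernels.}
Lemma~13 of \cite{ACZ} uses only the property $\mu_nR_{n+1}=\mu_n$. To treat such a kernel, drop $V'$ from \eqref{eq:Q} and draw $Z'\sim R_{n+1}(Y,\cdot)$ given $(\check Z,K)$. Then \eqref{eq:cond} and the proofs of statements~1, 3 and~4 and of Corollary~\ref{cor:cons} are unchanged. Under $\Q:=\Q_{\mu_{n-1}}$ we have $Z'\sim\mu_n$ by invariance, and $K$ is independent of $(Y,Z')$. Formula \eqref{eq:L} is replaced by
\[
\bar L_n(z',A):=\Q(\check Z\in A\mid Z'=z')=\frac1{T+1}\sum_{k=0}^T\Q\big(Y\in\psi_{n,k}(A)\mid Z'=z'\big)\,.
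\]
This is the object defined, one set $A$ at a time, in \cite{ACZ}. By the definition of conditional probability, \eqref{eq:reversal} and \eqref{eq:smcbar} hold on all measurable rectangles. If $R_{n+1}$ has a time reversal kernel $R^*$ with respect to $\mu_n$, the $k$th term is $R^*(z',\psi_{n,k}(A))$ and $\bar L_n$ is again an explicit Markov kernel.

\paragraph{Without domination.}
The assertions of statement~1 that do not involve $\mu_{n-1}$, and the identity \eqref{eq:reversal}, hold without \eqref{eq:dom}. It suffices to use $\bar\mu_n$ in place of $\mu_{n-1}$ in \eqref{eq:weights} and in the first half of the proof.

\paragraph{Variance reduction.}
For $\mu_n(f^2)<\infty$, the law of total variance applied to $f(Y)$ under $\Q$ gives
\[
\var_{\mu_n}(f)=\var\big(\E(f(Y)\mid\check Z)\big)+\E\big(\var(f(Y)\mid\check Z)\big)\,.
\]
This is the identity of \cite[Proposition~5]{ACZ}, on which their tuning of the stepsize is based.

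\subsection{Links to the literature}\label{sec:links}

The algorithms, the mixtures $\bar\mu_n$ and the assertions of Theorem~\ref{thm:main} other than \eqref{eq:L} are due to \cite{ACZ}. That paper traces them to doctoral theses of two of its authors, which we have not consulted. Its proof is the only complete one that we know. After a change of variables for statement~1, it takes three steps in its Appendix~C.
\begin{itemize}
\item The backward kernel is constructed set by set from the Radon--Nikodym theorem, and the weights are derived through the $\pi$--$\lambda$ theorem and a chain of integral identities. Here both are read off from four independent random variables. Since \eqref{eq:L} is visibly a Markov kernel, the question of a regular version does not arise.
\item The transition of the whole population is expanded as a sum over $\iv{0,T}^N\times\iv{N}^N$ and simplified by the chain rule for densities. Here a single draw from \eqref{eq:Q} is enough.
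\item The Rao-Blackwell identity is a further computation with the weights. Here it is the tower property for that same draw.
\end{itemize}
Appendix~D of \cite{ACZ} derives the weights a second time, in the more general setting of random paths, again through an existence argument for the backward kernel.

The closest earlier argument is that of Dau and Chopin \cite[Section~2.5]{DC}. They recast waste-free SMC as a standard sampler by noting that one may select a chain according to its total weight and then a state within it. This is the mechanism behind statement~3, and we claim no credit for it. Their description of the targets is formulated for invariant Markov kernels, and so does not cover an unadjusted integrator. Neal \cite{Neal94}, \cite[Section~5.4]{Neal11} places the current state at a uniform position in a window of leapfrog states, and \eqref{eq:L} is this operation preceded by a velocity refreshment. The same operation appears in the MCMC updates of \cite[Appendix~I]{ACZ}. Our contribution is to recognise it as the backward kernel of Alg.~\ref{alg:F}, and to obtain it and the two-stage selection from the single formula \eqref{eq:Q}.

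Resampling among all leapfrog iterates was also suggested by Dai, Heng, Jacob and Whiteley \cite[Appendix~B]{DHJW}. The first part of Corollary~\ref{cor:cons} follows the classical induction for unnormalised particle measures \cite{DelMoral}, also phrased in terms of proper weighting \cite{NLS}. The second is a law of large numbers of the kind established by Douc and Moulines \cite{DM}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The proof uses no property of Hamiltonian dynamics, no invariance of the targets under the mappings and no topology on $\mathsf Z$. Like the original result, it concerns multinomial resampling with targets and mappings chosen before the run. It therefore says nothing about the adaptive schemes of \cite[Section~3]{ACZ}. Nor does Corollary~\ref{cor:cons} give a rate. Finite sample bounds are known for waste-free SMC with reversible kernels that have a spectral gap \cite{LCV}, and it would be interesting to have counterparts for snippets.

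\appendix

\section{Versions of the densities}\label{app:versions}

In \eqref{eq:weights} we chose versions of $\bar w_n$ and $\bar\mu_n(k\mid\cdot)$ that are compatible at every point with those of the $\bar w_{n,k}$. This loses nothing. If $\mu_n(A)=0$ then $\E\big(W_n\nu_n(A)\big)=0$ by Corollary~\ref{cor:cons}, or directly when $n=0$. Since $W_n>0$ unless the algorithm has stopped, almost surely no $z_n^{(j)}$ lies in $A$.

If $\bar\mu_n(A)=0$ and $n\geq1$, then $A\cap\{\bar w_n>0\}$ is $\mu_{n-1}$-null. Each $\check z_n^{(j)}$ is a particle of generation $n-1$ with positive weight, so almost surely none lies in $A$. The same is true of $\check z_0^{(j)}\sim\bar\mu_0$.

Other versions of the finitely many densities differ from ours only on null sets of these two kinds. With probability one they are never evaluated there, so they lead to the same law for the particles and the estimators.

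\section{Error bounds for independent samples}\label{app:bounds}

Theorems~24 and~26 of \cite{ACZ} concern independent samples and bounded $f$. They are deduced there from a ratio inequality of Thin et al.\ \cite{NEO}. We include the argument, with a proof of that inequality, and claim no novelty for it.

Let $H$ and $B\geq0$ be random variables with $|H|\leq M$, $\E(B^2)<\infty$ and $b:=\E(B)>0$. Put $A:=BH$ and $D:=H-\E(A)/b$. Then
\[
bD=\big(A-\E(A)\big)-H(B-b)\,,\qquad b\,\E(D)=\E\big(D(b-B)\big)\,,
\]
the latter because $\E(BD)=0$. Using $(s+t)^2\leq2s^2+2t^2$ in the first identity and Cauchy--Schwarz in the second,
\begin{equation}\label{eq:ratio}
\var(H)\leq\E(D^2)\leq\frac2{b^2}\big\{\var(A)+M^2\var(B)\big\}\,,\qquad
|\E(D)|\leq\frac{\sqrt{\E(D^2)\,\var(B)}}{b}\,.
\end{equation}
In both applications $M=\|f\|_\infty$.

\paragraph{Folded samples.}
Suppose that $\mu_n$ has density $\mu_n(z)$ with respect to a measure preserved by the $\psi_{n,k}$, and that the $\check z_n^{(j)}$ are independent copies of $\check Z\sim\bar\mu_n$. Let $B=\sum_k\mu_n\circ\psi_{n,k}(\check Z)$ and $A=\sum_k(\mu_n\cdot f)\circ\psi_{n,k}(\check Z)$, and assume $\E(B^2)<\infty$. Then $\check\mu_n(f)$ is an average of $N$ independent copies of $H=A/B$. From \eqref{eq:ratio} and $|A|\leq MB$,
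\[
\var\big(\check\mu_n(f)\big)\leq\frac2N\,\frac{\var(A)+M^2\var(B)}{b^2}\leq\frac{2M^2}N\Big\{\frac{2\E(B^2)}{b^2}-1\Big\}\,,
\]
which is \cite[Theorem~24]{ACZ}.

\paragraph{Unfolded samples.}
Suppose that the $z_{n-1}^{(j)}$ are independent with law $\mu_{n-1}$ and that $\rho:=\mu_{n-1}(\bar w_n^2)<\infty$; the product form of the targets is not needed here. Take $H=\hat\mu_n(f)$ and $B=\nu_{n-1}(\bar w_n)$. Then $A=\nu_{n-1}(S_nf)$, $b=1$ and $D=\hat\mu_n(f)-\mu_n(f)$. From \eqref{eq:ratio} and $|S_nf|\leq M\bar w_n$,
\begin{gather*}
\var\big(\hat\mu_n(f)\big)\leq\E(D^2)\leq\frac2N\big\{\var_{\mu_{n-1}}(S_nf)+M^2\var_{\mu_{n-1}}(\bar w_n)\big\}\leq\frac{2M^2(2\rho-1)}N\,,\\
|\E(D)|\leq\frac{M\sqrt{2(2\rho-1)(\rho-1)}}N\leq\frac{2M\rho}N\,.
\end{gather*}
This is \cite[Theorem~26]{ACZ}, except that the last bound is printed there with $M^2$ in place of $M$. The printed form follows when $M\geq1$ but cannot hold in general. Indeed, applied to $\epsilon f$ with $\epsilon\downarrow0$ it would force the bias to vanish. Yet for $N=1$, $\psi_{n,k}=\mathrm{Id}$ and positive weights, the bias is $\mu_{n-1}(f)-\mu_n(f)$.

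\begin{thebibliography}{99}

\bibitem{ACZ}
C.~Andrieu, M.~Camara Escudero and C.~Zhang.
Monte Carlo sampling with integrator snippets.
arXiv:2404.13302, 2024. Numbering refers to the version dated February 2025.

\bibitem{DHJW}
C.~Dai, J.~Heng, P.~E.~Jacob and N.~Whiteley.
An invitation to sequential Monte Carlo samplers.
\emph{J. Amer. Statist. Assoc.}, 117, 2022. arXiv:2007.11936.

\bibitem{DC}
H.-D.~Dau and N.~Chopin.
Waste-free sequential Monte Carlo.
\emph{J. R. Stat. Soc. B}, 84, 2022. arXiv:2011.02328.

\bibitem{DelMoral}
P.~Del Moral.
\emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DDJ}
P.~Del Moral, A.~Doucet and A.~Jasra.
Sequential Monte Carlo samplers.
\emph{J. R. Stat. Soc. B}, 68, 2006.

\bibitem{DM}
R.~Douc and E.~Moulines.
Limit theorems for weighted samples with applications to sequential Monte Carlo methods.
\emph{Ann. Statist.}, 36, 2008. arXiv:math/0507042.

\bibitem{LCV}
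Y.~Le Fay, N.~Chopin and M.~Vihola.
On the complexity of standard and waste-free SMC samplers.
arXiv:2604.03352, 2026.

\bibitem{NLS}
C.~A.~Naesseth, F.~Lindsten and T.~B.~Sch\"on.
Nested sequential Monte Carlo methods.
arXiv:1502.02536, 2015.

\bibitem{Neal94}
R.~M.~Neal.
An improved acceptance procedure for the hybrid Monte Carlo algorithm.
\emph{J. Comput. Phys.}, 111, 1994. arXiv:hep-lat/9208011.

\bibitem{Neal11}
R.~M.~Neal.
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}, 2011. Section numbers refer to arXiv:1206.1901.

\bibitem{NEO}
A.~Thin, Y.~Janati, S.~Le Corff, C.~Ollion, A.~Doucet, A.~Durmus, E.~Moulines and C.~Robert.
NEO: non equilibrium sampling on the orbit of a deterministic transform.
arXiv:2103.10943, 2021.

\end{thebibliography}
\end{document}
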